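# The sharp approximation exponent of greedy vaccine allocation in heterogeneous metapopulation models

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy algorithms allocate vaccines well in metapopulation simulations, but their known guarantees depend on a submodularity ratio for which no lower bound is available. We determine how well greedy allocation maximizes cases averted when mobility and local contact rates are arbitrary. We use the final-size form of the SEIR model, with symmetric contacts and some initial exposure in every subpopulation. Suppose that, without vaccination, every subpopulation has attack rate at least $\tau$ and cumulative force of infection at most $R$, where $R\ge1$. If the supply is split into at least $\tau^{-2}$ bundles per subpopulation, greedy averts at least a fraction
$$c\,\tau^{\,6-4\sqrt2}/R$$
of the optimum, where $c>0$ is an absolute constant. The exponent $6-4\sqrt2\approx0.343$ is sharp for greedy. Under the Small-Set Expansion Hypothesis it is sharp for all polynomial-time algorithms, and the factor $1/R$ is separately necessary up to $\log^2R$. The proof bounds the whole herd effect of an allocation by the largest marginal effect of one dose, through a new two-point inequality for reversible Markov chains.

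## Author summary

Vaccine doses can reinforce one another, so a method that places one shipment at a time may miss a valuable combination. We measure how much it can miss in a deterministic model with mutual contacts and cases in every region. With small shipments and bounded transmission, the worst-case loss grows only as roughly the cube root of the inverse of the smallest regional attack rate. Under a standard complexity hypothesis, no efficient method has a better exponent.

## Introduction

Keithley, Choudhuri, Adhikari and Pemmaraju [1] studied how to divide vaccine bundles among subpopulations linked by commuting. They showed that maximizing cases averted is hard to approximate, yet found greedy algorithms close to optimal in experiments. To reconcile these findings they gave guarantees in terms of submodularity ratios [2–4], and estimated a per-instance ratio by sampling.

This leaves two questions. Their hardness construction uses perfect infectivity and a single infected subpopulation, whereas their experiments have moderate infectivity and a case in every county. How hard is the problem in the latter regime? And what does greedy guarantee there, in terms of the epidemic itself?

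Other work addresses different settings. Duijzer et al. [5] characterize allocations among non-interacting populations. Almeida et al. [6] solve a final-size problem when all susceptibles face the same force of infection and the budget is not too large. Preciado et al. [7] optimize a spectral threshold, and Babay et al. [8] give approximation algorithms for stochastic spread on contact networks. We know of no earlier approximation guarantee for greedy, stated in epidemic parameters, for coupled subpopulations with arbitrary contact rates.

We answer both questions for the final-size model with symmetric contacts and initial exposure everywhere. Put $\nu=6-4\sqrt2$, and let $\tau$ and $R$ be as in the abstract.

**i)** With sufficiently many bundles, the UnitGreedy algorithm of [1] has approximation factor $\Omega(\tau^\nu/R)$ (Theorem 5). The mobility graph does not enter the bound.

**ii)** Under the Small-Set Expansion Hypothesis, achieving $\tau^{\nu-\varepsilon}$ for small $\tau$ is NP-hard, even when all local reproduction numbers are within $\varepsilon$ of 1 (Theorem 2). For UnitGreedy the exponent is sharp unconditionally (Theorem 10).

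**iii)** The attack-rate assumption can be dropped. If the optimum saves a fraction $\sigma$ of the population, then with sufficiently many bundles greedy saves a fraction $\Omega(\sigma^{7-4\sqrt2}/R)$. This exponent is also sharp for greedy (Corollary 9 and Theorem 10).

Our analysis tests a nonlinear equation against a ratio of solutions, in the tradition of Brezis–Oswald and Picone inequalities [9,10]. One case of our two-point inequality is the Stroock–Varopoulos inequality [11]. The extremal instances are modeled on a Fisher–KPP front at its minimal speed [12].

## Materials and methods

### Background

**Notation.** Vector inequalities are coordinatewise, and $|v|=\|v\|_1$. The letters $c,C$ denote positive absolute constants. We write
$$\phi(t)=1-e^{-t},\qquad \beta=2\sqrt2-2,\qquad \nu=2(1-\beta).$$
Note that $\beta^2=4(1-\beta)$.

**Small-Set Expansion Hypothesis (SSEH)** [13,14]. Identify a regular graph on $V$ with its symmetric stochastic matrix $G$. For every $\eta>0$ there is $\mu>0$ such that, with $q=\mu|V|$, it is NP-hard to distinguish the following cases.

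- YES: some $S\subseteq V$ of size $q$ has $\langle \mathbf 1_S,G\mathbf 1_S\rangle\ge(1-\eta)q$.
- NO: every $S\subseteq V$ of size $q$ has $\langle \mathbf 1_S,G\mathbf 1_S\rangle\le\eta q$.

### The SEIR metapopulation model

There are $K$ subpopulations. Subpopulation $i$ has $n_i$ residents, of whom $I_i^0$ are initially infected and $s_i^0=n_i-I_i^0$ are susceptible. Let $N=\sum_i n_i$.

A fraction $F_{ip}$ of the residents of $i$ spend the day in $p$, where $F$ is row-stochastic. The daytime population of $p$ is $\hat n_p=\sum_iF_{ip}n_i$. The force of infection on $i$ in [1] is $\lambda\sum_pF_{ip}r_p(\sum_jF_{jp}I_j)/\hat n_p$. Let the *local reproduction number* $\rho_p>0$ be $\lambda r_p$ times the infectious period, and set
$$A_{ij}=\sum_p\rho_pF_{ip}F_{jp}/\hat n_p,\qquad b=AI^0. \tag{1}$$

We run the model in continuous time until the outbreak ends. A *state* is a vector $0\le s\le s^0$ of susceptibles left after vaccination. Integrating the dynamics gives the standard final-size equations
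$$z_i=s_ia_i,\qquad a_i=\phi(h_i),\qquad h=Az+b. \tag{2}$$
Here $z_i$ is the number of new cases, $a_i$ is the *attack rate* among susceptibles, and $h_i$ is the cumulative force of infection. The daily model with escape probability $e^{-q}$ at force of infection $q$ also gives (2). The simulations in [1] use its first-order approximation $1-q$, which we do not analyze.

A *commuting instance* is given by (1) with all $I_i^0>0$. More generally, a *reciprocal instance* has any symmetric $A\ge0$ with $b=AI^0>0$. A superscript $0$ refers to the state $s^0$, and a prime refers to a second state $s'$. Put
$$R=\max\{1,\max_ih_i^0\}.$$
In a commuting instance, $R\le\max\{1,\max_p\rho_p\}$.

Multiplying all population counts in a commuting instance by one factor multiplies $z$ by that factor and leaves $h$ unchanged. Rational instances can therefore be made integral.

Let $Z(s)=|z|$, and let $m_i(s)=\partial Z/\partial s_i$ be the *marginal effect* of a dose in $i$.

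**Lemma 1.** *For $b>0$, system (2) has a unique solution $z\ge0$. It is smooth in $(s,A,b)$ and nondecreasing in $s$. Any $\bar z\ge0$ with $\bar z_i\le s_i\phi((A\bar z+b)_i)$ for all $i$ satisfies $\bar z\le z$. With $\Sigma=\operatorname{diag}(s_ie^{-h_i})$, we have $m_i=a_i\zeta_i$, where $\zeta=(I-A\Sigma)^{-1}\mathbf 1\ge\mathbf 1$.*

**Proof.** Brouwer's theorem gives a solution, and it is positive on the support of $s$. Suppose that $t=\max_i\bar z_i/z_i>1$, the maximum being over that support. Strict concavity gives $\bar z_i\le s_i\phi(th_i)<tz_i$ there, a contradiction. This proves comparison, uniqueness and monotonicity.

On the support, $(\Sigma Az)_i\le s_ie^{-h_i}h_i<z_i$, so $\Sigma A$ has spectral radius below 1. The implicit function theorem and the symmetry of $A$ give the rest. ∎

**The chain associated with a state.** Define
$$P_{ij}=A_{ij}z_j/h_i,\qquad \pi_i=z_ih_i.$$
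Then $\pi_iP_{ij}=\pi_jP_{ji}$ and $\sum_jP_{ij}=1-b_i/h_i$. Put $y_i=\zeta_i/(e^{h_i}-1)$ and $\ell_i=(e^{h_i}-1)/h_i-1\ge h_i/2$. The equation $\zeta=\mathbf 1+A\Sigma\zeta$ becomes
$$(1+\ell_i)y_i-(Py)_i=\frac1{h_i},\qquad m_i=a_i\big(1+h_i(Py)_i\big)=4\sinh^2(h_i/2)\,y_i. \tag{3}$$
For a state $s'\le s$, let $\omega_j=z_j'/z_j$, with $\omega_j=0$ if $z_j=0$. Then
$$h_i'/h_i=(P\omega)_i+b_i/h_i. \tag{4}$$

### Problem formulation

**MaxCasesAverted.** Given an instance, a bundle size $\Delta$ and a budget of $D$ bundles, find $\mathbf x\in\mathbb Z_+^K$ with $|\mathbf x|\le D$ that maximizes
$$g(\mathbf x)=Z(s^0)-Z\big((s^0-\Delta\mathbf x)^+\big).$$

We denote the maximum by OPT. As in [1], algorithms may evaluate $g$. This is inexpensive when $\min_i b_i/R$ is not too small: on $b\le h\le h^0$, iterating (2) contracts distances in $\log h$ by the factor $1-\min_ib_i/R$.

### Hardness of MaxCasesAverted

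**Theorem 2.** *Assume SSEH. On commuting instances, MaxCasesAverted is NP-hard to approximate within the following factors.*

*(a) $\tau^{\nu-\varepsilon}$, for every $\varepsilon>0$ and every sufficiently small $\tau$, even if all $a_i^0\ge\tau$ and all $\rho_p\in[1-\varepsilon,1+\varepsilon]$.*

*(b) $C(\log R_1)^2/R_1$, for every sufficiently large integer $R_1$, even if all $a_i^0\ge\tau=1/2$ and all $\rho_p\le R_1$.*

*In both parts we may take $\Delta=1$ and $K/\tau^2\le D\le\operatorname{poly}(K)$.*

The proof has two steps. We first show that any gap between collective and marginal effects becomes a hardness gap. We then construct instances with a large gap.

**Lemma 3.** *Fix a rational commuting instance with all $m_i(s^0)\le M$. Suppose that a nonzero rational $v$ with $0\le v\le s^0$ satisfies $Z(s^0)-Z(s^0-v)\ge\Gamma|v|$, where $\Gamma>0$. Under SSEH, approximation within $4M/\Gamma$ is NP-hard on commuting instances with the same values of $\rho_p$ and $a_i^0$.*

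**Proof.** Given $G$, create a copy $(i,u)$ of subpopulation $i$ for every $u\in V$, and use the mobility matrix $F\otimes G$. The contact matrix is then $A\otimes G^2$. By uniqueness, each copy has the same $h_i^0$, $\zeta_i$ and $m_i(s^0)$ as the original. Allow $q|v|$ doses. The constants $C_1,C_2,C_3$ below depend only on the fixed instance and on $v$.

*YES case.* Give $v_i$ doses to $(i,u)$ for each $u\in S$. Let $\bar z_i$ be the average of the resulting $z'_{(i,u)}$ over $u\in S$. The vector $G^2\mathbf 1_S$ has entries at most 1 and has mass at most $2\eta q$ outside $S$. Jensen's inequality therefore gives
$$\bar z_i\le(s_i^0-v_i)\,\phi\big((A\bar z+b+2\eta An)_i\big).$$
By comparison and continuity, $|\bar z|\le Z(s^0-v)+o(1)$ as $\eta\to0$. Cases do not increase outside $S$, so $\mathrm{OPT}\ge\Gamma q|v|/2$ for small $\eta$.

*NO case.* We may assume $q\ge2$. We first claim that
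$$\langle f,Gf'\rangle\le6\eta q\quad\text{for all } f,f'\in[0,1]^V\text{ with }|f|,|f'|\le q. \tag{5}$$
Such vectors are dominated by convex combinations of indicators of $q$-sets, so it suffices to consider two $q$-sets $S,S'$. A random $q$-subset of $S\cup S'$ contains any given one or two of its vertices with probability at least $\frac{q(q-1)}{2q(2q-1)}\ge\frac16$. Averaging the NO condition over this subset proves (5). Taking $f'=Gf$ gives
$$\|G^2f\|_2^2\le\|Gf\|_2^2\le6\eta q.$$

Now let $s'=s^0-v'$ be any feasible state of the product instance, and put $d=z^0-z'$. Apply Lemma 8 below, whose proof is independent of this section, with $T=\varnothing$ and $\tau=\min_ia_i^0$. It gives $|d|\le C_1q$. Hence each vector $d_{(j,\cdot)}/C_2$ is admissible in (5), and so
$$\|h^0-h'\|_2^2\le C_3\eta q.$$
Since $|\phi''|\le1$, at each subpopulation $i$ of the product we have
$$d_i\le a_i^0v_i'+s_i^0e^{-h_i^0}(h_i^0-h_i')+\tfrac12s_i^0(h_i^0-h_i')^2 .$$
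Multiply by $\zeta_i$ and sum. By Lemma 1,
$$|d|\le M|v'|+\tfrac12\max_i(\zeta_is_i^0)\,C_3\eta q\le2Mq|v|$$
for small $\eta$.

Finally, scale the populations and the budget by a polynomially bounded integer. This makes the data integral with $\Delta=1$, and makes $D/K$ exceed any prescribed constant. ∎

**Lemma 4.** *For every $\varepsilon>0$ there are $M_0,V_0,c_0>0$ such that the following holds for all sufficiently small $\tau$. There is a rational commuting instance, which we call a ladder, in which:*

- *all $\rho_p\in[1-\varepsilon,1+\varepsilon]$, all $a_i^0\ge\tau$, and all $m_i(s^0)\le M_0$;*
- *fully vaccinating subpopulation $0$ uses at most $V_0$ doses and averts at least $\max\{\tau^{\varepsilon/2-\nu},\,c_0\tau N\}$ cases.*

**Proof.** *Parameters.* Since $\nu=2-4/(1+\sqrt2)$, we can fix $\gamma\in(2,1+\sqrt2)$ with $2-4/\gamma>\nu-\varepsilon/2$. Then $0<\gamma(\gamma-2)<1$. Define
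$$\Lambda(\kappa)=\alpha(e^{-\kappa t}-1)+\alpha e^{-2t}(e^{\kappa t}-1)=\alpha t^2\big(\kappa(\kappa-2)+O(t)\big).$$
Fix the value of $\alpha t^2$ strictly between $1$ and $1/(\gamma(\gamma-2))$, and take $t>0$ small. This gives
$$\Lambda(1)<-1,\qquad\Lambda(\gamma)<1. \tag{6}$$
Fix $W>\max\{1,\alpha e^{-2t}(e^{\gamma t}-1)\}$, and then a small $h_0>0$. From here on, implied constants may depend on $\gamma,t,\alpha,W$, but not on $j$, $L$ or $\varsigma$.

*Construction.* We prescribe the unvaccinated outbreak, omitting the superscript $0$ on $h,a,z$. For subpopulations $j=0,\dots,L$, put
$$h_j=h_0e^{-\gamma tj/2},\qquad z_0=W/h_0^2,\qquad z_j=e^{-2tj}/h_j^2\quad(j\ge1).$$
Let $s_j^0=z_j/\phi(h_j)$ and $I_j^0=\varsigma z_j$, where $0<\varsigma\le h_0$. For $1\le j\le L$, a fraction $f_j=\alpha h_j^2/(2h_{j-1})$ of subpopulation $j$ commutes to $j-1$. Everyone else stays home, and we set $f_0=f_{L+1}=0$.

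Define $\xi_0=h_0$, and define $\xi_j$ for $j\geq1$ by $(1-f_j)\xi_j+f_j\xi_{j-1}=h_j$. Since $f_j=O(h_0)$, induction gives $\xi_j=h_j(1+O(h_0))$. Set
$$\hat z_j=(1+\varsigma)\big((1-f_j)z_j+f_{j+1}z_{j+1}\big),\qquad\rho_j=\xi_j\hat n_j/\hat z_j.$$
Then $(A(z+I^0))_j=\sum_pF_{jp}\xi_p=h_j$, so (2) holds as prescribed.

The ratios $z_{j+1}/z_j$ and $n_{j+1}/n_j$ are bounded above. Hence $\hat z_j=z_j(1+O(h_0))$, $\hat n_j=n_j(1+O(h_0))$ and $\rho_j=1+O(h_0)$.

The matrix $P$ is tridiagonal, and $A_{j,j-1}=f_j(1-f_{j-1})\xi_{j-1}/\hat z_{j-1}$. Using reversibility for the upper diagonal, we obtain, up to factors $1+O(h_0)$,
$$P_{j,j-1}=\frac{\alpha h_j}2\ \ (j\ge1),\qquad P_{j,j+1}=\frac{\alpha e^{-2t}h_j}2\ \ (1\le j<L),\qquad P_{01}=\frac{\alpha e^{-2t}h_0}{2W}.$$
The row sums of $P$ are at most 1. So for $\kappa\in\{1,\gamma\}$, the vector $\psi_j=e^{\kappa tj}$ satisfies
$$(P\psi)_j\le\psi_j\Big(1+\frac{h_j}2\big(\Lambda(\kappa)+O(h_0)\big)\Big)\qquad(1\le j\le L). \tag{7}$$
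At $j=L$ we have used that the missing term is positive.

*Marginal effects are bounded.* The vector $\bar y_j=h_j^{-2}$ is proportional to $e^{\gamma tj}$. By (6), (7) and, at $j=0$, the choice of $W$, there is a constant $c_1>0$ such that
$$(1+\ell_j)\bar y_j-(P\bar y)_j\ge c_1/h_j\quad\text{for all }j.$$
Comparing with (3) at an index maximizing $y_j/\bar y_j$ gives $y\le\bar y/c_1$. Thus $m_j\le2/c_1$.

*The collective effect is large.* Vaccinate all of subpopulation $0$, so that $\omega_0=0$. For $j\ge1$, use (4), $z_j'\le s_j^0h_j'$, $a_j/h_j\ge1-h_j/2$ and $b_j/h_j\le\varsigma$ to get
$$(1-h_j/2)\,\omega_j\le(P\omega)_j+\varsigma.$$
For $\psi_j=e^{tj}$, (6) and (7) give $(1-h_j/2)\psi_j-(P\psi)_j\ge c_2h_j\psi_j$ with a constant $c_2>0$. At an index maximizing $\omega_j/\psi_j$, we conclude that this maximum is at most $\varsigma/(c_2h_L)$. Taking $\varsigma$ small makes $\omega_L\le1/2$, so at least $z_L/2$ cases are averted.

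Choose $L$ maximal with $a_L\ge2\tau$. Up to constants depending only on $\varepsilon$, we have
$$z_L\asymp\tau^{-(2-4/\gamma)},\qquad N\asymp z_L/\tau,\qquad s_0^0\asymp1.$$
This proves the bounds with room to spare. By continuity, we may perturb the data to rational values. ∎

**Proof of Theorem 2.** Part (a) follows from Lemmas 3 and 4, because $4M_0V_0\tau^{\nu-\varepsilon/2}\le\tau^{\nu-\varepsilon}$ for small $\tau$.

For (b), let $H=\lceil3\ln(2R_1)\rceil$. Take two subpopulations with $n_0=1$, $n_1=R_1/(4H^2)$, $\rho_0=R_1$, $\rho_1=1/4$, and very small initial infections. A fraction $H/R_1$ of subpopulation 1 commutes to 0.

Since $\hat n_0\le2$, we have $h_0\ge R_1\phi(h_0)/2$. As $h/\phi(h)\le1+h$, this gives $h_0\ge R_1/3$, and then $h_1\ge H/3$. Thus $e^{-h_j}\le1/(2R_1)$ for both $j$. The row sums of $A\Sigma$ are therefore at most $1/2$, so $m_j\le2$.

On the other hand, $A_{11}n_1\le1/2$. Fully vaccinating subpopulation 0 leaves $z_1'\le2n_1b_1$, which is negligible. Lemma 3 applies with $M=2$ and $\Gamma=n_1/2$. ∎

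### Algorithmic approach and analysis

**UnitGreedy** [1] starts from the empty allocation. In each of $D$ steps, it adds one bundle to a subpopulation for which the increase in $g$ is largest. Let $\hat{\mathbf x}$ be its output.

### Approximation guarantees

**Theorem 5.** *For every reciprocal instance, all $\Delta>0$ and $D\ge1$, and every $\tau\in(0,1]$,*
$$\mathrm{OPT}\le CR\Big(\tau^{-\nu}+\frac K{D\tau^2}\Big)g(\hat{\mathbf x})+\sum_{i:\,a_i^0<\tau}z_i^0 .$$
*In particular, if all $a_i^0\ge\tau$ and $D\ge K/\tau^2$, then $g(\hat{\mathbf x})\ge c\,\tau^\nu\,\mathrm{OPT}/R$.*

We need three lemmas. The first is the source of the exponent.

**Lemma 6 (two-point inequality).** *Let $Y_1,Y_2>0$ and $\omega_1,\omega_2\in(0,1]$, and put $\chi_i=1-\omega_i^\beta$. Then*
$$Y_1^\beta\Big(\frac{\omega_2}{\omega_1}-1\Big)+Y_2^\beta\Big(\frac{\omega_1}{\omega_2}-1\Big)\ \ge\ (Y_1-Y_2)\big(\chi_1Y_1^{\beta-1}-\chi_2Y_2^{\beta-1}\big).$$

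**Proof.** By symmetry and homogeneity, assume $t=\omega_2/\omega_1\le1$, $Y_2=1$ and $Y_1=r$. The left side equals $(1-t)(1/t-r^\beta)$. For fixed $t$ and $r$, the right side is affine in $\omega_1^\beta\in[0,1]$. It suffices to check the two endpoints.

At $\omega_1^\beta=1$, the right side is $(1-t^\beta)(1-r)$. We use the elementary bounds
$$1-r^\beta\ge\beta(1-r),\qquad\beta(1-t)\le1-t^\beta\le\beta(1-t)/t.$$
If $r\ge1$, the left side is at least $(1-t)(1-r^\beta)\ge\beta(1-t)(1-r)$. If $r\le1$, it is at least $(1-t)(1-r^\beta)/t\ge\beta(1-t)(1-r)/t$. In each case the bound is at least $(1-t^\beta)(1-r)$.

At $\omega_1^\beta=0$, the right side is $-(r-1)(1-r^{\beta-1})$. By the AM–GM inequality, the left side is at least $-(r^{\beta/2}-1)^2$. By Cauchy–Schwarz,
$$(r^{\beta/2}-1)^2=\frac{\beta^2}4\Big(\int_1^rx^{\beta/2-1}dx\Big)^2\le\frac{\beta^2}{4(1-\beta)}(r-1)(1-r^{\beta-1}).$$
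The prefactor equals 1. ∎

For the next two lemmas, fix a state $s$, a threshold $\tau\in(0,1]$, a set $T$ of subpopulations, and $M>0$ such that
$$m_i(s)\le M\quad\text{for all }i\notin T.$$
Put $k_i=1-a_i/h_i$ and $(\mathcal Lf)_i=(1+k_i)f_i-(Pf)_i$. The operator $\mathcal L$ has a smaller diagonal than the operator in (3). The next lemma corrects $y$ for this difference without losing in the exponent.

**Lemma 7.** *There is a vector $Y$ with $0<Y_i\le Y_*:=109\min\{M,1\}/\tau^2$ for all $i$ such that, for every $i\notin T$:*

*(i) $(\mathcal LY)_i\ge0$, and $(\mathcal LY)_i\ge1/h_i$ if $a_i\ge\tau$;*

*(ii) both $a_ih_iY_i^\beta$ and $a_ih_i(PY)_i^\beta$ are at most $109RM^\beta$.*

**Proof.** Define, coordinatewise,
$$\tilde Y=y+5\sqrt{My}+100M\le2y+107M.$$
Fix $i\notin T$ and omit the index. By (3),
$$y\le M/h^2,\qquad 1/h+Py\le M/(ah). \tag{8}$$
Also $\mathcal L\mathbf 1\ge k$, and $P\sqrt y\le\sqrt{Py}$ by Jensen's inequality. We claim that $\mathcal L\tilde Y\ge1/h$.

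Suppose $h\le1/2$. The power series give $k\ge5h/12$, $\ell\le3h/5$ and $\ell-k\le h^2/2$. Hence, by (3) and (8),
$$\mathcal Ly=\frac1h-(\ell-k)y\ge\frac1h-\frac h2\sqrt{My}.$$
Since $Py\le(1+\ell)y$, we also have
$$\mathcal L\sqrt y\ge(k-\ell/2)\sqrt y\ge\frac h{10}\sqrt y.$$
These two bounds prove the claim in this case.

Suppose $h>1/2$. Then $k\ge0.21$ and $ah\ge1/6$, so $1/h+Py\le6M$ by (8). Therefore
$$\mathcal L\tilde Y\ge100kM-Py-5\sqrt6\,M\ge8M-Py\ge1/h.$$

Now set $Y=\min\{\tilde Y,Y_*\}$. If $\tilde Y_i\le Y_*$, then $(\mathcal LY)_i\ge(\mathcal L\tilde Y)_i\ge1/h_i$. Otherwise $(\mathcal LY)_i\ge k_iY_*\ge0$.

In the latter case, suppose also that $a_i\ge\tau$. Then (8) gives $\tilde Y_i\le109M/\tau^2$, which forces $Y_*=109/\tau^2$. Since $k_ih_i=h_i-a_i\ge a_i^2/2$, we get $k_iY_*\ge1/h_i$. This proves (i).

By (8), both $Y_i$ and $(PY)_i$ are at most $M(2/(a_ih_i)+107)$. The factor in parentheses exceeds 1, and $a_ih_i\le R$. This proves (ii). ∎

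**Lemma 8 (herd effect versus marginal effect).** *For every state $s'=s-v$ with $0\le v\le s$,*
$$\sum_{i:\,a_i\ge\tau}(z_i-z_i')\le CR\Big(\tau^{-\nu}M|v|+\tau^{-2}\sum_{i\in T}z_i\Big).$$

**Proof.** Add to $T$ every $i$ with $s_i=0$, which leaves the right side unchanged. For $i\notin T$ put $u_i=v_i/s_i$, and let
$$U=\{i\notin T:u_i\le1/2\}.$$
Write $\theta_i=h_i'/h_i$ and $\chi_i=1-\omega_i^\beta$. Because $b>0$, we have $\theta_i,\omega_i\in(0,1]$ on $U$.

*Step 1: a local inequality.* Fix $i\in U$ and omit the index. We have $\omega=(1-u)\phi(\theta h)/\phi(h)$. The function $t/\phi(t)=t/2+(t/2)\coth(t/2)$ is convex and tends to 1 at $0$. It follows that
$$\frac\theta\omega\le\frac{1-k(1-\theta)}{1-u}\le1+2u-k(1-\theta).$$
Concavity of $\phi$ gives $\omega\ge(1-u)\theta$, so $\chi\le1-\omega\le u+(1-\theta)$. Hence
$$\theta/\omega-1\le3u-k\chi. \tag{9}$$

*Step 2: summation.* Take $Y$ from Lemma 7. For $i\in U$, define
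$$E_i=Y_i^\beta(\theta_i/\omega_i-1)-\chi_iY_i^{\beta-1}\big(Y_i-(PY)_i\big).$$
By (9),
$$E_i\le3u_iY_i^\beta-\chi_iY_i^{\beta-1}(\mathcal LY)_i. \tag{10}$$
By (4) and the row sums of $P$,
$$E_i=\sum_jP_{ij}\Big[Y_i^\beta\Big(\frac{\omega_j}{\omega_i}-1\Big)-\chi_iY_i^{\beta-1}(Y_i-Y_j)\Big]+\frac{b_i}{h_i}Y_i^\beta\Big(\frac1{\omega_i}-1-\chi_i\Big).$$
The last term is nonnegative.

Multiply by $\pi_i$ and sum over $i\in U$. The pairs with $i,j\in U$ contribute a nonnegative total, by reversibility and Lemma 6. For $j\notin U$, the square bracket is at least $-2Y_i^\beta$. Reversibility and Jensen's inequality then give
$$\sum_{i\in U}\pi_iE_i\ge-2\sum_{j\notin U}\pi_j\sum_iP_{ji}Y_i^\beta\ge-2\sum_{j\notin U}\pi_j(PY)_j^\beta.$$
Together with (10), this yields
$$\sum_{i\in U}\pi_i\chi_iY_i^{\beta-1}(\mathcal LY)_i\le3\sum_{i\in U}\pi_iu_iY_i^\beta+2\sum_{j\notin U}\pi_j(PY)_j^\beta. \tag{11}$$

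*Step 3: bounding the two sides.* Since $\chi_i\ge\beta(1-\omega_i)$ and $\pi_i=z_ih_i$, Lemma 7(i) shows that the left side of (11) is at least
$$\beta Y_*^{\beta-1}\sum_{i\in U:\,a_i\ge\tau}(z_i-z_i').$$
On the right side, $\pi_iu_i=a_ih_iv_i$. For $j\notin U\cup T$ we have $\pi_j\le2a_jh_jv_j$, and for $j\in T$ we have $\pi_j\le Rz_j$. By Lemma 7(ii), the right side is at most
$$436RM^\beta|v|+2RY_*^\beta\sum_{j\in T}z_j.$$
Now $Y_*^{1-\beta}M^\beta\le109^{1-\beta}\tau^{-\nu}M$ and $Y_*\le109\tau^{-2}$. This gives the required bound for the terms with $i\in U$.

Each remaining term is at most $z_j$. For $j\notin U\cup T$ we have $z_j\le2a_jv_j\le2Mv_j$, because $a_j\le m_j$. The terms with $j\in T$ are already covered by the right side of the lemma. ∎

**Proof of Theorem 5.** Put $\bar g=g(\hat{\mathbf x})/D$. We may assume $\bar g>0$, since otherwise $s^0=0$. Some greedy step gains at most $\bar g$. Let $s$ be the state just before that step. At $s$, every single bundle averts at most $\bar g$ cases. Set
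$$T=\{i:z_i\le2\bar g\},\qquad M=2\bar g/\Delta.$$

We first check that $m_i(s)\le M$ for $i\notin T$. Give one bundle to $i$, obtaining a state $s'$. Then $z_i'\ge z_i-\bar g>z_i/2$. It follows that $s_i>\Delta$ and $a_i'>a_i/2$. By concavity of $\phi$,
$$z-z'\ge\Delta a_i'\mathbf e_i+\Sigma A(z-z').$$
Multiplying by $\zeta^\top$ gives $\bar g\ge|z-z'|\ge\Delta a_i'\zeta_i\ge\Delta m_i/2$, as required.

Next let $\mathbf x^*$ be optimal, and redefine $s'=(s-\Delta\mathbf x^*)^+$. By monotonicity,
$$\mathrm{OPT}\le Z(s^0)-Z(s')\le g(\hat{\mathbf x})+\sum_i(z_i-z_i').$$
We split the last sum into three parts.

- For indices with $a_i\ge\tau/2$, apply Lemma 8 with threshold $\tau/2$. Here $M|v|\le2g(\hat{\mathbf x})$ and $\sum_{i\in T}z_i\le2K\bar g$. These indices contribute at most $CR(\tau^{-\nu}+K/(D\tau^2))\,g(\hat{\mathbf x})$.
- If $a_i<\tau/2$ and $a_i^0\ge\tau$, then $z_i\le z_i^0/2$, so $z_i\le z_i^0-z_i$. These indices contribute at most $g(\hat{\mathbf x})$.
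- Every remaining index has $a_i^0<\tau$ and contributes at most $z_i^0$.

Adding the three bounds proves the theorem. ∎

## Results

### A guarantee without an attack-rate assumption

**Corollary 9.** *In a reciprocal instance, let $\sigma=\mathrm{OPT}/N>0$. If $D\ge K/\sigma^2$, then*
$$g(\hat{\mathbf x})/N\ge c\,\sigma^{7-4\sqrt2}/R.$$

**Proof.** Take $\tau=\sigma/2$ in Theorem 5. The last sum there is at most $\tau N=\mathrm{OPT}/2$, and $K/(D\tau^2)\le4$. Hence $g(\hat{\mathbf x})\ge c\,\sigma^\nu\,\mathrm{OPT}/R$. ∎

### Unconditional tightness for UnitGreedy

**Theorem 10.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds for all sufficiently small $\tau$. There are a commuting instance, with all $\rho_p\le1+\varepsilon$ and all $a_i^0\ge\tau$, and a total supply $D\Delta$, such that for all sufficiently large $D$,*
$$g(\hat{\mathbf x})\le\tau^{\nu-\varepsilon}\,\mathrm{OPT}\qquad\text{and}\qquad\mathrm{OPT}\ge c_\varepsilon\tau N.$$

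**Proof.** We place the ladder of Lemma 4 beside a decoy that does not depend on $\tau$, and take $D\Delta=V_0$.

To build the decoy, fix one ladder in which vaccinating subpopulation 0 averts more than $M_0+2$ cases per dose. By the mean value theorem and continuity, it has a rational, partially vaccinated state with $s_0>0$ and $m_0>M_0+2$. Delete the vaccinated residents and reduce each $\rho_p$ in proportion to $\hat n_p$. This preserves $A$, so the state becomes the initial state of a commuting instance.

Scale this instance by a large constant. Then, after any $V_0$ doses, its subpopulation 0 still has susceptibles and still has $m_0>M_0+2$. By compactness, all marginal effects in all its states are at most some constant $M_1$.

Take the disjoint union of the decoy and the ladder for $\tau$. For small $\Delta$, a bundle placed in the unvaccinated ladder averts at most $(M_0+1)\Delta$ cases. UnitGreedy therefore places every bundle in the decoy, and $g(\hat{\mathbf x})\le M_1V_0$.

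Lemma 4 gives $\mathrm{OPT}\ge\tau^{\varepsilon/2-\nu}$. It also gives $\mathrm{OPT}\ge c_\varepsilon\tau N$, because the decoy has constant size. ∎

On these instances $\sigma\ge c_\varepsilon\tau$, while the greedy ratio is at most $\tau^{\nu-\varepsilon}$. So neither the exponent in Theorem 5 nor the one in Corollary 9 can be lowered. Combined with Theorem 10 of [1], this also shows that the DR-submodularity ratio of cases averted can be arbitrarily small, even with bounded contact rates and a case in every subpopulation.

## Discussion

In the model studied here, UnitGreedy with sufficiently fine bundles has worst-case factor $\tau^{6-4\sqrt2+o(1)}$ for any fixed bound $R>1$. Under SSEH, polynomial-time algorithms cannot improve this exponent. The reason is that symmetric contacts make the chain $P$ reversible, which limits how much of a herd effect can be hidden from marginal effects. The extremal instances hide it in a long sequence of nearly critical subpopulations, each larger and less affected than the last.

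The results have several limits. The constant in Theorem 5 is in the thousands, so the theorem identifies the scaling law but does not certify the near-optimal percentages measured in [1]. We have shown that the dependences on $\tau$ and on $R$ are each necessary, but not that their product is attained on a single instance. The hardness statements are conditional on SSEH. The proofs use the final-size equation, symmetric contacts and positive initial exposure everywhere, and they do not cover finite horizons or the MaxPeaksReduced objective of [1].
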